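# Integral Flow and Multicut in Trees by Counting Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Vazirani, and Yannakakis proved that in an undirected tree with integer capacities the minimum multicut is at most twice the maximum integral multicommodity flow. We prove this by a short induction whose only calculation counts the endpoints of the flow paths. The pruning step of earlier proofs is not needed, and neither is the argument that bounds the number of cut edges on each flow path. The induction is also a one-pass, strongly polynomial algorithm, so it recovers the 2-approximation for minimum multicut and the ½-approximation for maximum integral flow in trees.

**Key Words.** Multicut, Integral flow, Tree, Max-flow min-cut theorem, Approximation algorithm.

**1. Introduction.** An instance of the *multicut problem in trees* consists of an undirected tree $T=(V,E)$, a nonnegative integer capacity $c(e)$ for each edge, and $k$ pairs $(s_i,t_i)$ of distinct vertices. The path $p_i$ joining $s_i$ to $t_i$ is called a *demand path*. A *multicut* is a set of edges that meets every demand path, and we want one of least total capacity. The corresponding packing problem asks for a largest *integral flow*, that is, a largest multiset of demand paths that uses each edge $e$ at most $c(e)$ times.

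The two optima can differ by a factor of 2. If the pairs are the three pairs of leaves of a star with three unit edges, then only one path can be routed, but two edges must be cut. Garg, Vazirani, and Yannakakis [5] showed that no tree is worse.

THEOREM 1.1 (Garg, Vazirani, and Yannakakis). *In a tree with $n$ vertices, $k$ pairs, and nonnegative integer capacities, let $\nu$ be the largest value of an integral flow and $\tau$ the least capacity of a multicut. Then*

$$\nu\le\tau\le 2\nu .$$

*Moreover, an integral flow $F$ and a multicut $M$ with $c(M)\le 2|F|$ can be found in $O(n(n+k))$ arithmetic operations.*

The proof in [5] routes flow greedily from the leaves upward and records certain saturated edges, called frontiers. A second pass prunes the frontiers. Four claims and a lemma then show that the surviving edges form a multicut with at most two edges on each flow path. Goemans and Williamson [6] and Vazirani [10, Chapter 18] streamline this by deleting redundant edges in reverse order of saturation.

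The most compact version we know comes from the standard translation into local ratio form [3]. One lowers the capacities along a demand path whose top vertex is deepest, recurses, and prunes the multicut until it is minimal. An exchange argument shows that at most one cut edge remains on either side of the top vertex. All these proofs thus rest on the same two steps: make the multicut irredundant, and deduce how it can meet an individual path.

There are also short LP-rounding algorithms with ratio 2, due to Golovin, Nagarajan, and Singh [7] and to Levin and Segev [9]. They compare the multicut with the *fractional* optimum, and so do not give Theorem 1.1.

Our proof needs neither of the two steps. Its model is the classical observation that the vertices covered by a maximal matching form a vertex cover, which has twice the size of the matching because an edge has two ends (see [2] for the weighted form). We replace the covered vertices by the subtrees hanging from the topmost saturated edges. A flow path with one end in such a subtree pays one unit toward detaching it. A flow path with both ends in it pays two units toward a multicut inside it, and by induction this is enough. The subtrees are disjoint, so no end pays twice.

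Several ingredients come from earlier work. The flow we construct is the greedy flow of [5], and topmost saturated edges already appear there in the definition of frontiers. Atalig *et al.* [1] also assemble a multicut from the boundary of a region around the root and solutions for the subtrees below it. They do so for a different objective, the largest boundary of a component, and 2-approximate each region separately. What we contribute is the analysis: an induction hypothesis that survives the addition of flow, and the endpoint count that carries it to the root. The proof uses no outside result.

**2. Preliminaries.** We write $|F|$ for the value of an integral flow $F$, which is its number of paths. Paths and their ends are always counted with multiplicity. An edge $e$ is *saturated* if exactly $c(e)$ paths of $F$ use it. The flow is *maximal* if no demand path can be added to it. Since capacities are integers, this means that every demand path contains a saturated edge.

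Root $T$ at any vertex $r$. Let $T_v$ be the subtree formed by $v$ and its descendants, and for $v\ne r$ let $e_v$ be the edge from $v$ to its parent. Let $F_v$ consist of the paths of $F$ that lie in $T_v$. A *multicut of $T_v$* is a set of edges of $T_v$ that meets every demand path lying in $T_v$.

Deleting $e_v$ separates $T_v$ from the rest of the tree. Hence a path uses $e_v$ if and only if it has exactly one end in $T_v$, and it lies in $T_v$ if and only if it has both ends there. In particular, if $e_v$ is saturated, then

$$c(e_v)+2|F_v|=\text{the number of ends of paths of $F$ in $T_v$}. \tag{1}$$

**3. Bounding the Multicut by an Integral Flow.** For any integral flow $F$ and multicut $M$, each path of $F$ uses an edge of $M$, and so $|F|\le c(M)$. This gives $\nu\le\tau$. The inequality $\tau\le2\nu$ follows from the case $v=r$ of the next theorem.

THEOREM 3.1. *In a rooted tree with nonnegative integer capacities there are a maximal integral flow $F$ and, for every vertex $v$, a multicut $M_v$ of $T_v$ such that $c(M_v)\le 2|F_v|$.*

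PROOF. We use induction on the number of vertices. Apply the theorem to the subtree of each child of $r$, if there are any, with the demand paths lying in that subtree. This provides $M_v$ for every $v\neq r$. The subtrees are disjoint, so their flows together form an integral flow in $T$. Add paths until it is maximal, and call the result $F$. Adding paths cannot decrease $|F_v|$, so $c(M_v)\le2|F_v|$ still holds for every $v\ne r$.

Let $U$ be the set of vertices $u\neq r$ such that $e_u$ is saturated and no other edge between $u$ and $r$ is. The subtrees $T_u$, $u\in U$, are disjoint. Put

$$M_r=\bigcup_{u\in U}\bigl(\{e_u\}\cup M_u\bigr). \tag{2}$$

Every demand path contains a saturated edge $e_w$, so it has an end in $T_w$, and $T_w\subseteq T_u$ for some $u\in U$. The path therefore either uses $e_u$, or lies in $T_u$ and meets $M_u$. Thus $M_r$ is a multicut. Finally,

$$c(M_r)\le\sum_{u\in U}\bigl(c(e_u)+2|F_u|\bigr)\le 2|F|,$$

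because by (1) the sum counts ends of paths of $F$ in disjoint subtrees, and there are $2|F|$ ends in all. □

**4. Finding the Flow and the Multicut.** It remains to establish the running time in Theorem 1.1. Figure 1 writes the induction as a single pass up the tree. The flow is stored as the multiplicities $f_i$ of the paths $p_i$, together with the unused capacity of each edge.

```
Algorithm flow_and_multicut(T, r);
    f_i ← 0 for all i
    for each vertex v, children before parents, do
        1. for each i such that v is the top vertex of p_i do
               f_i ← the least unused capacity of an edge of p_i
        2. U ← the vertices u ≠ v of T_v such that e_u is the only
               saturated edge between u and v
           M_v ← the union of {e_u} ∪ M_u over u in U
    return (f, M_r)
end.
```

**Fig. 1.** The construction of Theorem 3.1.

When $v$ is reached, no ancestor of $v$ has been processed, so the flow on the edges of $T_v$ is the union of the maximal flows built for its children. Every demand path of $T_v$ that avoids $v$ therefore has a saturated edge already. Step 1 leaves a saturated edge on each of the others, and so extends the flow to a maximal flow of $T_v$. Step 2 is (2) for the tree $T_v$. The algorithm thus carries out the proof of Theorem 3.1, and its output satisfies $c(M_r)\le2|F|$.

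Finding a path and its top vertex, and routing flow along it, takes $O(n)$ operations and is done once per pair. Step 2 takes $O(n)$ operations per vertex, since it searches $T_v$ and joins disjoint sets of edges. The total is $O(n(n+k))$, and no flow value or unused capacity exceeds the largest input capacity. This completes the proof of Theorem 1.1.

The two approximation guarantees of [5] follow, since

$$c(M_r)\le2|F|\le2\tau\qquad\text{and}\qquad |F|\ge\tfrac12\,c(M_r)\ge\tfrac12\,\nu .$$

**5. Discussion and Open Problems.** In contrast with matchings, maximality alone does not give the factor 2. Take a path of $m$ unit edges, with one demand path for each edge and one running from end to end. The long path by itself is a maximal flow of value 1, while $\tau=m$. Theorem 3.1 avoids this by requiring every rooted subtree to contain enough flow to pay for its own multicut. The inductive step uses nothing else about the smaller flows and multicuts. In particular, the multicuts need not be minimal or consist of saturated edges.

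The count treats all units of flow alike. When the demands carry profits, Chekuri, Mydlarz, and Shepherd [4] bound the integrality gap of the flow problem in trees by 4; see Harb [8] for a recent improvement. Their arguments split a scaled solution into feasible color classes. We do not know whether a count of endpoints can simplify them as well.
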